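# A Tight Concave Distortion Can Make Every Cooling Schedule Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Replacing an energy $U$ by $\ln(U-\theta)$ improves the convergence exponent of simulated annealing, and the improvement grows as $\theta$ approaches the ground state energy $U_{\min}$. We ask how tight this offset can be on a large problem. We study landscapes made of $n$ weakly coupled blocks of bounded size, in which sufficiently many blocks contain a spurious local minimum and errors can be repaired blockwise. From a random start, the logarithm of the time that the best cooling schedule needs to find the ground state has exact order $\ln n+n/(1+U_{\min}-\theta)$. A tight offset thus turns a polynomial-time algorithm into an exponential-time one. The lower bound extends to power-law distortions and to continuation sequences that preserve the block structure, whereas a heating schedule restores polynomial time. We apply these results to Potts reconstruction of sparse defects in a $p\times p$ plate of bounded thickness, assuming low noise, a dominant normal view, and a weak prior. For a filament, the offset rule of Robini, Lachal, and Magnin raises the optimal cooling time from polynomial in $p$ to $\exp(\Theta(p))$.

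**Index Terms**—Concave distortion, inverse problems, Potts model, simulated annealing, stochastic continuation.

## I. INTRODUCTION

Consider a piecewise constant object $x^0\in\Lambda^V$, where $V$ is a box of voxels and $\Lambda=\{0,\dots,\mathcal L-1\}$, $\mathcal L\ge2$. It is observed through $K$ projections $d^k=\mathcal H^{(k)}x^0+\eta^k$, where $\eta^k$ is white Gaussian noise of variance $\sigma_k^2$ on a pixel set $G^k$. Robini, Lachal, and Magnin [1] estimate $x^0$ by minimizing

$$U(x)=\lambda\Phi(x)+\sum_{k=1}^K\sigma_k^{-2}\|\mathcal H^{(k)}x-d^k\|_2^2,\qquad \Phi(x)=\sum_{\{v,w\}}\phi\Big(\frac{x_v-x_w}{\|v-w\|}\Big).\tag{1}$$

The last sum runs over pairs of 26-neighbors, and $\phi(t)=\mathbb 1_{\{t\ne0\}}$ is the Potts function. Their method, stochastic continuation (SC), is simulated annealing (SA) in which $\phi$ is approached through a sequence of relaxations.

On a fixed landscape, the failure probability of optimally cooled SA decays like $N^{-1/D_U}$ in the number $N$ of iterations, where $D_U$ is called the difficulty [2]. Azencott [3] proposed to reduce the difficulty by composing $U$ with an increasing concave function $\psi$, an idea developed further in [4] and [5]. We consider the family

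$$\psi'(u)=(u-\theta)^{-\alpha},\qquad 0\le\alpha\le1,\quad\theta<U_{\min},\tag{2}$$

which runs from no distortion ($\alpha=0$) to the logarithm ($\alpha=1$). By [1, Th. 2], a positive difficulty decreases when $\alpha$ or $\theta$ increases. Accordingly, [1] uses the logarithm and brings $\theta$ close to $U_{\min}$ by setting it to the mean of the data term at $x^0$:

$$\theta=\sum_{k=1}^K|G^k|.\tag{3}$$

The gap $\delta=U_{\min}-\theta$ then reflects the boundary of the object rather than the size of the lattice. This raises a question that the difficulty cannot answer: *how small can $\delta$ be before the distortion does more harm than good?*

There is a heuristic reason to expect a limit. Under the logarithm, a chain at inverse temperature $\beta$ treats small moves as SA would at the effective inverse temperature $\beta/(U-\theta)$. With $n$ variables, $\beta$ must reach order $n$ to overcome entropy. The energy then falls, which cools the chain, which makes the energy fall further. The effective inverse temperature runs away to order $n/\delta$, however slowly $\beta$ increases.

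The closest earlier work is by Catoni [6]. He studies the iterated energy transformation algorithm, which repeats Metropolis runs with successively updated transforms. For sums of independent terms, he shows that its convergence time is polynomial, with a worse exponent than that of SA. The separable test case, and the warning that transforms can lose on large problems, are therefore his. Later work on SC [7] concerns the limit $N\to\infty$ on a fixed state space, and Choi [8] establishes benefits of related transforms, notably for the Curie–Weiss model. Lower bounds valid for all schedules are known for undistorted SA on hard instances [9]; our instances are easy for SA. Finally, the effect of a nonlinear function of the energy on the stability of equilibrium states is familiar from generalized canonical ensembles [10].

Our first contribution is to determine the cost of a tight offset on a class of weakly coupled landscapes. We prove a lower bound for all cooling schedules and an upper bound that matches it on the logarithmic scale. The loss ranges from polynomial to exponential as $\delta$ decreases. We also show that it is caused by cooling: a geometric schedule run backward succeeds in polynomial time.

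Our second contribution concerns reconstruction. We show that the rule (3) produces this slowdown in a model of radiographic inspection, with or without continuation. For arbitrary projection operators, we prove the weaker statement that the effective temperature collapses.

Section II presents the results for block landscapes, and Section III applies them to reconstruction. The proofs of the theorems are in the appendices.

## II. ANNEALING WITH A TIGHT DISTORTION

Let $q$ be a symmetric irreducible Markov matrix on a finite set $E$. Unless otherwise stated, $X_0$ is uniform on $E$. At step $t\ge1$, a candidate $y$ is drawn from $q(x,\cdot)$, where $x=X_{t-1}$, and is accepted with probability

$$\exp\Big(-\beta_t\big(\psi(U_t(y))-\psi(U_t(x))\big)^+\Big).\tag{4}$$

For SA, $U_t=U$; for SC, $(U_t)$ is a prescribed sequence of energies. A *cooling schedule* is any nondecreasing sequence $(\beta_t)$ of nonnegative numbers. We count a run as successful as soon as it visits the ground state, so our lower bounds also apply when the best iterate is stored.

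### A. Block Landscapes

Fix a finite set $S$ with $|S|\ge2$, a symmetric irreducible Markov matrix $q_0$ on $S$, and an integer $J\ge1$. Distinct states $s,s'$ are neighbors if $q_0(s,s')>0$. We take $E=S^n$, and $q$ moves a uniformly chosen block according to $q_0$.

Let $x^*\in E$ be a reference configuration. Each block $i$ carries a *misfit* $R_i:S\to\{0,\dots,J\}$ such that

- $R_i(x_i^*)=0$;
- every state of positive misfit has a neighbor of smaller misfit;
- no two zeros of $R_i$ are neighbors.

The zeros of $R_i$ other than $x_i^*$ are called *traps*, and $m$ is the number of blocks that possess one. For $x\in E$, let $R(x)=\sum_iR_i(x_i)$, let $T(x)$ be the number of blocks that are in a trap, and let $\nu(x)$ be the number of blocks that differ from $x^*$. Thus $\nu\le R+T$. We write $x^{(i)}$ for $x$ with block $i$ reset to $x_i^*$.

We use two assumptions on an energy $U$.

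**(A1)** Whenever $q(x,y)>0$, we have $|U(y)-U(x)|\le J$, and $U(y)\ge U(x)+1$ if $R(y)>R(x)$.

**(A2)** Every $x$ has at least $\nu(x)/J$ blocks $i$ such that $U(x^{(i)})\le U(x)-1$.

The first allows the blocks to interact, provided that increasing the misfit always costs energy. The second says that errors can be repaired blockwise. The unit of energy is only a normalization, since rescaling $U$ and $\theta$ amounts to rescaling $\beta$.

Put $J_1=J|S|$. Reducing the misfit one move at a time, and joining $x$ to $x^*$ block by block, we obtain from (A1) that

$$U_{\min}+R(x)/J\le U(x)\le U(x^*)+J_1\nu(x).\tag{5}$$

Under (A2), induction on $\nu$ gives

$$U(x)\ge U(x^*)+\nu(x),\tag{6}$$

so that $x^*$ is the unique ground state.

For example, let $U_0$ be any energy on $S$ that takes distinct values at neighboring states and has a unique global minimum and at least one other local minimum. Let the misfit of $s$ be zero if $s$ is a local minimum, and the number of states of lower energy otherwise. After rescaling, $U(x)=\sum_iU_0(x_i)$ satisfies (A1) and (A2) with $m=n$.

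In the rest of this section, $c$ and $C$ are positive constants depending only on $(S,q_0,J,\alpha)$, and $\asymp$ denotes equality up to such factors.

### B. The Cost of Cooling

Our main result, proved in Appendix I, limits the rate at which cooling can empty the traps. It does not need (A2).

**Theorem 1:** Let $\alpha\in(0,1]$ and $\delta>0$. Assume that every $U_t$ satisfies (A1) with the same misfits, and that $\theta<\min U_t$ and $U_t(x^*)\le\theta+\delta$. Then, for every cooling schedule, every $j\in\{1,\dots,m\}$, and every $N\ge1$,

$$\mathrm P\Big(\min_{t\le N}T(X_t)<j\Big)\le CN\sqrt n\,\exp\bigg(-c\Big(\frac\delta n+\frac jm\Big)^{-\alpha}\bigg).\tag{7}$$

The next result, proved in Appendix II, goes in the other direction. The case $\alpha=0$ says that undistorted SA takes polynomial time.

**Theorem 2:** Let $\alpha\in[0,1]$ and $n\ge2$. Assume that $U_t=U$ satisfies (A1) and (A2), and let $\delta=U_{\min}-\theta>0$. There is a constant schedule under which, from any initial state, the chain visits $x^*$ within

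$$n^C\exp\Big(C\Big(\frac n{1+\delta}\Big)^\alpha\Big)$$

steps with probability at least $1-1/n$.

Let $N^*$ be the least $N$ for which some cooling schedule visits $x^*$ by time $N$ with probability at least $1/2$.

**Corollary 1:** Under the assumptions of Theorem 2, if $\alpha>0$, $m\ge n/(1+\delta)$, and $n\ge C$, then

$$\ln N^*\asymp\ln n+\Big(\frac n{1+\delta}\Big)^\alpha.\tag{8}$$

Indeed, (7) with $j=1$ gives $\ln N^*\ge c(n/(1+\delta))^\alpha-C\ln n$. Also $N^*\ge n/4$, because $\nu(X_0)>n/4$ with probability tending to one. A weighted average of these two lower bounds on $\ln N^*$ gives the lower bound in (8), and Theorem 2 gives the upper bound.

*Remarks:*

1) In the setting of Corollary 1, cooling can succeed in polynomial time if and only if $1+\delta$ is at least of order $n/(\ln n)^{1/\alpha}$. The offset must therefore be a rather poor lower bound on $U_{\min}$.

2) For $1+\delta<n$, the right-hand side of (8) increases with both $\alpha$ and $\theta$. This reverses the ranking given by the difficulty. In the separable example with $\alpha=1$, letting $\delta\to0$ sends $D_{\psi\circ U}$ to zero while making $N^*$ exponential in $n$.

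3) The bound (7) is linear in $N$, so it also holds for independent restarts with $N$ iterations in total.

### C. Heating

Hajek and Sasaki [11] showed that the best schedule for SA need not cool. Under a tight distortion, it pays to heat throughout the run, so as to compensate for the fall of $U-\theta$ (see Appendix III for the proof).

**Theorem 3:** Under the assumptions of Theorem 2, let $\alpha>0$ and $\delta\le n$. There is a nonincreasing, piecewise constant geometric sequence $(\beta_t)$ of length at most $n^C$ under which, from any initial state, the chain visits $x^*$ with probability at least $1-C(\ln n)/n$. This sequence depends only on $(n,S,q_0,J,\alpha)$.

## III. APPLICATION TO 3-D RECONSTRUCTION

We return to the energy (1). A candidate is generated by assigning a uniformly chosen value to a uniformly chosen voxel.

A *relaxation* is an even function $\phi$ that is nondecreasing and concave on $\mathbb R_+$, with $\phi(0)=0$ and $\phi(\mathcal L-1)=1$. This covers the Potts function and the family [1, eq. (17)] as normalized in the experiments of that paper.

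### A. Sparse Defects in a Plate

Let $V=\{1,\dots,p\}^2\times\{1,\dots,h\}$, regarded as $n=p^2$ columns of height $h\ge2$. There are $K\ge2$ views. The operator $\mathcal H^{(k)}$ sums voxel values along the lattice lines, or rays, of direction $(\mathbf a_k,1)$, where $\mathbf a_k\in\mathbb Z^2$, and $G^k$ is the set of such rays that meet $V$. The first view is normal ($\mathbf a_1=0$) and the others are oblique ($\mathbf a_k\neq0$). The quantities $h$, $K$, $\mathcal L$, and $\mathbf a_k$ are fixed as $p$ grows.

We call $x^0$ *sparse* if every column contains a zero voxel and no oblique ray passes through two nonzero columns. The noise levels and the smoothing parameter are

$$\sigma_1^{-2}=\mu\omega,\qquad\sigma_2^{-2}=\dots=\sigma_K^{-2}=\omega,\qquad\lambda=\lambda_0\omega,\tag{9}$$

where $\mu\ge Kh^3\mathcal L^2$ and $0<\lambda_0\le1/(208h)$ are fixed. The normal view thus determines how much material each column contains, and the noisier oblique views determine its depth. A trap is a column with the right content at the wrong depth.

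In the following theorem, proved in Appendix IV, constants depend only on the fixed parameters.

**Theorem 4:** There is a constant $\omega_0$ with the following property. Let $x^0$ be sparse with $m\ge p$ nonzero columns, assume (9) with $\omega\ge\omega_0\ln p$, and define $\theta$ by (3). With probability tending to one as $p\to\infty$, the data are such that the following statements hold.

1) For every relaxation, $x^0$ is the unique global minimum of (1), and its energy exceeds $\theta$.

2) Undistorted SA at a suitable constant temperature visits $x^0$ within $p^C$ steps with probability $1-o(1)$. So does SA on $\ln(U-\theta)$ with a suitable heating schedule.

3) With the logarithmic distortion, for every cooling schedule, every sequence of relaxations, and all $1\le j\le m$ and $N\ge1$, the probability that one of $X_0,\dots,X_N$ has fewer than $j$ wrong columns is at most
$$CNp\exp\big(-c\min\{p^2/m,\ m/j\}\big).$$

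4) For SA on $\ln(U-\theta)$, we have $\ln N^*\asymp\ln p+p^2/m$.

*Remarks:*

1) Suppose that all rays are parallel to one vertical coordinate plane, and that $x^0$ is a filament with one nonzero voxel in each slice parallel to that plane. Then $x^0$ is sparse and $m=p$, so $N^*=\exp(\Theta(p))$. The failure is not confined to exact recovery. For $p\le N\le e^{o(p)}$, with high probability every iterate has at least $cp/\ln N$ wrong columns.

2) The lower bound on $\lambda$ in [1, Prop. 6] has order $\ln|V|$ at a fixed confidence level, so (9) complies with it when $\omega_0$ is large. For binary volumes, the locally bounded state space used in [1] is the whole of $\Lambda^V$. Statement 3 then applies to the algorithm $\mathcal A(\psi)$ of that paper, started uniformly.

### B. Arbitrary Projection Operators

Without any block structure, we can still show that $\beta$ must be large before low energies are reached (see Appendix V).

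**Proposition 1:** Let $U_t=U$ be the Potts energy (1), with arbitrary operators and data, $\lambda>0$, and $|V|\ge2$. Put $u_1=\lambda(|V|-1)/4$, let $\alpha=1$ and $\theta<\min\{U_{\min},u_1\}$, and define

$$\beta_*=\frac{|V|-1}{16\ln\big((\max U-\theta)/(u_1-\theta)\big)}.$$

For every cooling schedule with $\beta_N\le\beta_*$,

$$\mathrm P\Big(\min_{t\le N}U(X_t)\le u_1\Big)\le(N+1)e^{-(|V|-1)/16}.$$

Consider, for instance, a cube of side $p$, with $\lambda$ fixed, $0\le\theta=O(p^2)$, and $\max U$ polynomial in $p$. With high probability, a run of polynomial length can visit configurations of energy $O(p^2)$ only at an effective inverse temperature of order at least $p/\ln p$. In this sense, every cooling schedule is a quench.

## IV. CONCLUSION

On the block landscapes studied here, the choices that reduce the difficulty increase the order of the optimal cooling time. The logarithm is compatible with polynomial-time cooling only if its offset is loose by an amount of order at least $n/\ln n$. With a tighter offset, polynomial time is recovered by heating.

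These results are asymptotic and do not conflict with the gains reported in [1]. In the synthetic experiment there, the final energy exceeds $\theta$ by about $0.4|V|$, which gives no indication of a small gap. We have not identified the constants in (8). Nor have we proved a separation from SA for thick volumes or strong priors, where Proposition 1 establishes the quench but not its cost.

## APPENDIX I: PROOF OF THEOREM 1

We use a standard drift estimate of the kind developed in [12].

**Lemma 1:** Let $(F_t)$ be a nonnegative adapted process with $F_0\le1$, let $\tau$ be a stopping time, and let $u,v\ge1$. Suppose that, on $\{t<\tau\}$, we have $F_{t+1}\le u$ if $F_t\le1$, and $\mathrm E(F_{t+1}\mid\mathcal F_t)\le F_t$ if $1<F_t\le v$. Then $F$ exceeds $v$ by time $\min\{N,\tau\}$ with probability at most $(N+1)u/v$.

*Proof:* Stop $F$ at $\tau$ or when it first exceeds $v$. The mean of the stopped process increases by at most $u$ per step. Apply Markov's inequality. $\square$

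Set

$$\Delta=\delta+nj/m,\qquad\Gamma=(n/\Delta)^\alpha,\qquad b_t=\beta_{t+1}/n^\alpha,$$

and let $q_*$ be the smallest positive entry of $q_0$. Since $\Gamma\le m\le n$, we may assume that $n$ is large.

Consider the step from $X_t$. Write $R=R(X_t)$, $T=T(X_t)$, and $W=U_{t+1}(X_t)-\theta$. By (A1), (2), and (5), the following hold.

(a) A move that decreases $R$ is always accepted.

(b) A move that increases $R$ is accepted with probability at most $\exp(-b_t(n/(W+1))^\alpha)$, and $W+1\le1+\delta+J_1(R+T)$.

(c) If $R>0$, every move is accepted with probability at least $\exp(-b_tJ^2n/R)$.

For (c), we used $W\ge R/J$ and $R\le Jn$.

*1) The misfit stays large while $b_t$ is small:* Put

$$\varepsilon_0=\min\{1/(4|S|),\ q_*e^{-J}/16\},\qquad b_*=\varepsilon_0/(2J^2).$$

Let $\tau_1$ be the first $t$ with $b_t<b_*$ and $R(X_t)<\varepsilon_0n$. Every block has a state of positive misfit, so $R(X_0)\ge2\varepsilon_0n$ except with probability $e^{-cn}$.

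Suppose that $b_t<b_*$ and $\varepsilon_0n\le R<2\varepsilon_0n$. At least half of the blocks have zero misfit, and by (c) every move is accepted with probability at least $1/2$. Hence $R$ increases with probability at least $q_*/4$. It decreases, by at most $J$, with probability at most $2\varepsilon_0$. The mean relative change of $F_t=\exp(2\varepsilon_0n-R(X_t))$ is therefore at most

$$-q_*/8+2\varepsilon_0e^J\le0.$$

Apply Lemma 1 with $u=e^J$ and $v=e^{\varepsilon_0n}$, stopping when $b_t$ first reaches $b_*$. Since $(b_t)$ is nondecreasing,

$$\mathrm P(\tau_1\le N)\le CNe^{-cn}.\tag{10}$$

Now set $c_0=b_*/(6J_1)$ and $\kappa=q_*/(4J^2)$. Since $\alpha>0$, we can choose first $B\ge b_*$ and then $\varepsilon\in(0,\varepsilon_0]$ so that

$$e^{-B/(6JJ_1)}\sup_{y>0}\,ye^{-c_0y^\alpha}\le\kappa,\qquad b_*\varepsilon^{-\alpha}\ge B.\tag{11}$$

*2) The traps are populated while the chain is hot:* For $\gamma\in(0,1)$, let $\tau_2$ be the first $t$ with $b_t\le B$, $R(X_t)\ge\varepsilon n$, and $T(X_t)<\gamma m$. We claim that, for a small enough constant $\gamma$,

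$$\mathrm P\big(\tau_2\le N\ \text{or}\ T(X_0)<\gamma m\big)\le CN\sqrt n\,e^{-\gamma m/4}.\tag{12}$$

Drive the chain by independent triples $(I_t,\xi_t,\xi'_t)$ of independent uniform variables. Here $I_t$ selects the block, $\xi_t$ generates the proposal from $q_0$, and the move is accepted if $\xi'_t$ is at most the value (4). Put $\ell=\lfloor\varepsilon n/(2J)\rfloor$ and $a_0=\exp(-2BJ^2/\varepsilon)$.

Condition on the past up to a time $s$. In each of the $m$ blocks that possess a trap, fix a shortest path from the current state to a trap. Its length is less than $|S|$ and may be zero. Call the block *steered* if, during the next $\ell$ steps,

- it is selected exactly as many times as its path has edges;
- the corresponding variables $\xi$ prescribe these edges in order;
- the corresponding variables $\xi'$ are at most $a_0$.

If the number of triples were Poisson with mean $\ell$, these events would be independent across blocks. Each would have probability at least $e^{-1}(\ell q_*a_0/n)^{|S|}/|S|!$, which exceeds $2\gamma$ for small $\gamma$. By the Chernoff bound, fewer than $\gamma m$ blocks would be steered with probability at most $e^{-\gamma m/4}$. The Poisson variable equals $\ell$ with probability at least $1/(e\sqrt\ell)$. With exactly $\ell$ triples, the failure probability is thus at most $e\sqrt n\,e^{-\gamma m/4}$.

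Suppose that $t\ge\ell$, $b_t\le B$, and $R(X_t)\ge\varepsilon n$. During the preceding $\ell$ steps, we had $R\ge\varepsilon n/2$ and, by monotonicity, $b\le B$. By (c), all acceptance probabilities were at least $a_0$. Every block steered from time $t-\ell$ is therefore in a trap at time $t$.

For $t<\ell$, use instead the blocks that start in a trap and are not selected in the first $\ell$ steps. The same estimate applies if $2\gamma\le1/(e|S|)$. A union bound over the windows proves (12).

Let $\tau=\min\{\tau_1,\tau_2\}$. The definitions of $\tau_1$ and $\tau_2$ give

$$t<\tau,\ \ T(X_t)<\gamma m\quad\Longrightarrow\quad b_t\ge b_*\ \text{ and }\ \big(b_t>B\ \text{or}\ R(X_t)<\varepsilon n\big).\tag{13}$$

*3) The misfit cannot outlast the traps:* Set $A=J/\gamma$ and $L=c_0\Gamma/(17A)$, and define

$$Z=\Delta(1+T/j),\qquad F=\Big(\frac R{AZ}\Big)^L.$$

Since $\Delta\ge\delta+j$, we have $Z\ge1+\delta+T$. If $T\ge\gamma m$, then $AZ\ge Jn$, so $F\le1$. A step from a state with $F\le1$ leads to one with $F\le4^L$, because $R$ grows by at most $J\le AZ$ and $Z$ is at most halved.

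We show that $F$ has nonpositive drift when $t<\tau$ and $AZ<R\le8AZ$. In this region, $T<\gamma m$, $\Delta\le R$, and $W+1\le J_1(R+Z)\le2J_1R$. Put $z=(n/R)^\alpha\ge1/J$. By (11) and (13), $b_t\ge b_*$ and $b_tz\ge B/J$. Splitting the exponent in (b) into three equal parts, we find that a move increasing $R$ is accepted with probability at most

$$e^{-b_tz/(2J_1)}\le e^{-B/(6JJ_1)}e^{-2c_0z}\le\kappa\,\frac Rn\,e^{-c_0z}.\tag{14}$$

Such a move increases $\ln F$ by some $\zeta\ge0$. We have $\zeta\le LJ/R$, with an additional term $L/(T+j-1)$ if the move leaves a trap. In that case $T\ge1$, and

$$\frac1{T+j-1}\le\frac2{T+j}\le\frac{2\Delta}Z\le\frac{16A\Delta}R.$$

Hence, in all cases,

$$\zeta\le17AL\Delta/R=c_0\Gamma\Delta/R\le c_0\Gamma(\Delta/R)^\alpha=c_0z.\tag{15}$$

Set $\zeta=0$ for proposals that do not increase $R$. A trapped block is selected with probability $T/n$, so the mean of $\zeta$ over proposals is at most $LJ/R+L/n\le2JL/R$. Using (14), (15), and $e^\zeta-1\le e^\zeta\min\{1,\zeta\}$, the moves that increase $R$ contribute at most

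$$\kappa\frac Rn\min\Big\{1,\frac{2JL}R\Big\}\le\frac{q_*}{2Jn}\min\{R,L\}\tag{16}$$

to the mean relative change of $F$.

On the other hand, at least $R/J$ blocks have positive misfit. By (a), $R$ decreases with probability at least $q_*R/(Jn)$. Such a move does not decrease $T$, so it multiplies $F$ by at most

$$e^{-L/R}\le1-\tfrac12\min\{1,L/R\}.$$

This compensates for (16). Moves that preserve $R$ also preserve $T$, since zeros of a misfit are not neighbors. The drift is thus nonpositive, and Lemma 1 with $u=4^L$ and $v=8^L$ gives

$$\mathrm P\big(T(X_0)\ge\gamma m,\ \ R>8AZ\text{ at some }t\le\min\{N,\tau\}\big)\le(N+1)2^{-L}.\tag{17}$$

*4) The last traps are frozen:* If $j\ge\gamma m$, then $\Gamma\le1/\gamma$ and (7) is trivial for large $C$. Assume that $j<\gamma m$ and that none of the events in (10), (12), and (17) occurs.

For $T$ to fall below $j$, a move that increases $R$ must be accepted at a state with $T=j$. At such a state, $Z=2\Delta$ and $R\le16A\Delta$, so $W+1\le18AJ_1\Delta$. Moreover, $b_t\ge b_*$ by (13). By (b), the conditional probability of such a move at any given step is at most $\exp(-b_*\Gamma/(18AJ_1))$.

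Summing over the $N$ steps, adding (10), (12), and (17), and recalling that $\Gamma\le m\le n$, we obtain (7).

## APPENDIX II: PROOF OF THEOREM 2

Write $W=U-\theta$. At constant $\beta$, the transition matrix $P$ is reversible with respect to $\pi=e^{-\beta\psi\circ U}$. The next lemma adapts the path method of [13] to a killed chain.

**Lemma 2:** Assume (A1), (A2), and $n\ge2$. Let $\Omega\subseteq E\setminus\{x^*\}$ and $\Theta\ge0$ satisfy

$$\ln\big(4J_1n/\nu(x)\big)\le\beta W(x)^{-\alpha}\le\Theta\qquad\text{for all }x\in\Omega.\tag{18}$$

From any initial state, the chain visits $E\setminus\Omega$ within $n^{C_2}e^{C_2\Theta}$ steps with probability at least $1-1/n$. The constant $C_2\ge1$ depends only on $(S,q_0,J)$.

*Proof:* For $x\in\Omega$, let $I(x)$ be the set of blocks with $U(x^{(i)})\le U(x)-1$. Concavity of $\psi$, (18), and (A2) give

$$\frac{\pi(x)}{|I(x)|}\le\frac{\pi(x^{(i)})}{4n|S|},\qquad i\in I(x).$$

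Each configuration equals $x^{(i)}$ for at most $n|S|$ pairs $(x,i)$. Let $f$ vanish outside $\Omega$. Average the inequality $f(x)^2\le2(f(x)-f(x^{(i)}))^2+2f(x^{(i)})^2$ over $I(x)$ and sum against $\pi$. This yields

$$\|f\|_\pi^2\le2\Sigma+\tfrac12\|f\|_\pi^2,\qquad\Sigma:=\sum_{x\in\Omega}\sum_{i\in I(x)}\pi(x)\big(f(x)-f(x^{(i)})\big)^2.$$

Join $x$ to $x^{(i)}$ by a shortest path within block $i$. The energy along it is at most $U(x)+J_1$. By concavity, each of its edges $(y,y')$ satisfies

$$\pi(y)P(y,y')=q(y,y')\min\{\pi(y),\pi(y')\}\ge(q_*/n)e^{-J_1\Theta}\pi(x).$$

Each path has fewer than $|S|$ edges, and each oriented edge lies on at most $|S|$ paths. The Cauchy–Schwarz inequality therefore gives

$$\Sigma\le2|S|^2(n/q_*)e^{J_1\Theta}\langle f,f-Pf\rangle_\pi.$$

It follows that the restriction of $P$ to $\Omega$ has largest eigenvalue at most $1-g$, where $g=q_*e^{-J_1\Theta}/(8|S|^2n)$. This restriction is self-adjoint with nonnegative entries, so its norm obeys the same bound. From $x\in\Omega$, the probability of remaining in $\Omega$ for $N$ steps is thus at most

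$$e^{-gN}\big(\pi(\Omega)/\pi(x)\big)^{1/2}.$$

Finally, (5) and (18) give $\pi(\Omega)/\pi(x)\le|S|^ne^{\Theta J_1n}$, and the lemma follows. $\square$

Take $\Omega=E\setminus\{x^*\}$ and $\beta=C_3(n^\alpha+\delta^\alpha\ln n)$. By (5), $W^\alpha\le\delta^\alpha+(J_1\nu)^\alpha$. If $\alpha>0$, then $\nu^\alpha\ln(4J_1n/\nu)\le Cn^\alpha$ for $1\le\nu\le n$, so the left inequality in (18) holds when $C_3$ is large. For $\alpha=0$, it is immediate. By (6), $W\ge1+\delta$ on $\Omega$, so we may take

$$\Theta=C_3\big((n/(1+\delta))^\alpha+\ln n\big).$$

Lemma 2 completes the proof.

## APPENDIX III: PROOF OF THEOREM 3

We may assume that $n$ is large. Put $M=\max\{J,e^{5C_2+2}\}$ and $Q=16M^{1+\alpha}$. The schedule has one stage for each level

$$u=2^l,\,2^{l-1},\dots,2,\qquad l=\lceil\log_2((1+J_1)n)\rceil.$$

The stage at level $u$ uses $\beta=Qu^\alpha\ln n$ for $\lceil n^{C_2+4C_2Q}\rceil\le n^{5C_2Q}$ steps.

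We claim that if this stage starts with $W\le u$, then with probability at least $1-3/n$ it either visits $x^*$ or ends with $W\le u/2$. The theorem follows, since initially $W\le2^l$, and $W\le1$ can hold only at $x^*$.

We use two elementary bounds. Invariance of $\pi$ gives $P^t(x,y)\le\pi(y)/\pi(x)$ for all $t$. By (6), at most $(n|S|)^a\le n^{2a}$ configurations have $W\le a$.

To exceed the level $Mu$, the chain must visit a state with $Mu<W\le2Mu$. Since $\int_u^{Mu}w^{-\alpha}\,dw\ge u^{1-\alpha}\ln M$, this happens during the stage with probability at most

$$n^{5C_2Q}\,n^{4Mu}\,n^{-Qu\ln M}\le1/n.$$

Next, on $\Omega=\{x\ne x^*:u/4<W(x)\le Mu\}$ we have

$$16M\ln n\le\beta W^{-\alpha}\le4Q\ln n.$$

By Lemma 2, the chain visits $E\setminus\Omega$ during the stage except with probability $1/n$. Unless it exceeds $Mu$, it therefore reaches $x^*$ or a state with $W\le u/4$.

In the latter case, by the strong Markov property, the probability of ending the stage with $u/2<W\le Mu$ is at most $n^{2Mu}n^{-4Mu}\le1/n$. This proves the claim.

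## APPENDIX IV: PROOF OF THEOREM 4

There are $\theta\le Khn$ pixels, and $\chi=\sum_k\sigma_k^{-2}\|\eta^k\|_2^2$ is chi-square with $\theta$ degrees of freedom. By the Gaussian tail bound and Chebyshev's inequality, with probability tending to one,

$$|\eta_s^k|\le2\sigma_k\sqrt{\ln n}\ \text{ for all }k,s,\qquad|\chi-\theta|\le\sqrt{n\ln n}.\tag{19}$$

Fix such data and any relaxation. Expanding (1) gives

$$U/\omega=\mu Y_1+Y_2+Y_3+\chi/\omega,$$

where

$$Y_1=\|\mathcal H^{(1)}(x-x^0)\|_2^2,\qquad Y_2=\sum_{k\ge2}\|\mathcal H^{(k)}(x-x^0)\|_2^2,$$

$$Y_3=\lambda_0\Phi(x)-\frac2\omega\sum_k\sigma_k^{-2}\langle\eta^k,\mathcal H^{(k)}(x-x^0)\rangle.$$

An arbitrary change of one column alters $Y_2$ by at most $(K-1)h^3\mathcal L^2\le\mu-2$. If $\omega_0$ is large enough, it alters $Y_3$ by at most

$$26h\lambda_0+4Kh\mathcal L\sqrt{\mu(\ln n)/\omega}\le1/4.$$

Take the columns as blocks, with $S=\Lambda^h$ and $x^*=x^0$, and set

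$$R_i(x_i)=\Big|\sum_{v\in\text{column }i}(x_v-x_v^0)\Big|.$$

A positive misfit can be reduced by changing one voxel by one level. Two states with the same sum cannot differ in exactly one voxel. Hence the $R_i$ are misfits in the sense of Section II-A. A zero column of $x^0$ has no trap. A nonzero column has one, obtained by exchanging a positive voxel with a zero voxel. Thus exactly $m$ blocks possess a trap.

Since $Y_1=\sum_iR_i^2$, any change of one column that increases its misfit increases $U/\omega$ by at least $\mu-(\mu-2)-1/4>1$. All increments are bounded by a constant, so (A1) holds for $U/\omega$ with $J$ large enough.

We turn to (A2). By the preceding estimate, resetting a column of positive misfit lowers $U/\omega$ by at least one. A wrong column of zero misfit is nonzero in $x^0$. It shares oblique rays with at most $2hK$ other columns, all of which are zero in $x^0$ by sparsity. There are two cases.

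- If these columns are all correct, resetting the given column lowers $Y_2$ by at least two, because at least two of its voxels are wrong. It then lowers $U/\omega$ by more than one.
- Otherwise, one of these columns is wrong, and it has positive misfit.

Each column of positive misfit accounts for at most $2hK$ columns of the second kind. Hence (A2) holds when $J\ge1+2hK$, and $x^0$ is the unique global minimum.

Each pair of unequal neighboring voxels contributes between $1/(2\mathcal L)$ and $1$ to $\Phi$, by concavity of $\phi$. Every nonzero column contains such a pair, so

$$m/(2\mathcal L)\le\Phi(x^0)\le26hm.$$

By (19), $|\chi-\theta|/\omega=o(p)$. Since $m\ge p$, the normalized gap satisfies

$$cm\le\frac{U(x^0)-\theta}\omega=\lambda_0\Phi(x^0)+o(p)\le m\le n$$

for large $p$, uniformly over relaxations. This proves statement 1.

Statement 2 follows from Theorem 2 with $\alpha=0$ and from Theorem 3. Statement 3 is Theorem 1 with $\alpha=1$ and $\delta=m$. For statement 4, take $j=1$ in statement 3 and note that $m\ge p^2/m$. Combining this with $N^*\ge n/4$ and Theorem 2, as in Corollary 1, completes the proof.

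## APPENDIX V: PROOF OF PROPOSITION 1

Let $\Omega=\{x:U(x)\le u_1\}$, and fix a spanning tree of the neighborhood graph. Under the uniform distribution, its edges join unequal voxels independently, each with probability at least $1/2$. In particular, $\max U>u_1$. A configuration in $\Omega$ has at most $(|V|-1)/4$ such edges, so Hoeffding's inequality gives

$$|\Omega|/|E|\le e^{-(|V|-1)/8}.$$

Replacing $U$ by $\tilde U=\max\{U,u_1\}$ does not change the chain up to its first visit to $\Omega$. Let $(\tilde X_t)$ be the modified chain, and put

$$f=\frac{\max U-\theta}{\tilde U-\theta}\ge1.$$

The measure $f^\beta$ is invariant at inverse temperature $\beta$, and it is nondecreasing in $\beta$. By induction, with $\beta_0=0$,

$$\mathrm P(\tilde X_t=x)\le f(x)^{\beta_t}/|E|.$$

On $\Omega$, we have $f^{\beta_*}=e^{(|V|-1)/16}$. Hence $\mathrm P(\tilde X_t\in\Omega)\le e^{-(|V|-1)/16}$ for every $t\le N$, and a union bound gives the result.
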